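# Collapse onto regular polygons in topology optimization of flow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The ground structure approach to topology optimization of Hagen–Poiseuille networks allows for a volume force. We ask what such a force does to the global optimum when the ground structure is refined. We treat arterial tree-type networks, with one pressure node and uniform outflow, in a convex region. The nodes come from saturated random sequential packing and the force is continuously differentiable. The areas are limited only by a generalized volume constraint with exponent $0<\sigma\le2$.

The following holds almost surely. In the plane, for $\sigma<2/3$, there is a sharp threshold for the largest curl of the force. Below it, optimal flows on fine ground structures do not recirculate. Above it, they recirculate along exactly one loop, which shrinks to a point while keeping a definite share of the generalized volume. Although the nodes are random, this loop tends to a regular polygon: a square for $\sigma=1/2$ and a pentagon for $\sigma=0.55$.

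For $\sigma\ge2/3$ in the plane, and for all $0<\sigma\le2$ in space, the optimal areas stay bounded. The force is then either negligible to leading order, or the optimal values converge to that of a problem with freely placed nodes and a reduced volume. The proof of this convergence is given in an appendix.

## 1. Introduction

A recurring question in topology optimization is whether a finer discretization gives a better description of the same design or an essentially different design. In structural mechanics the second alternative is known as mesh dependence (see the survey [19]). For flow networks, Klarbring et al. [14] introduced a ground structure formulation in which the areas $x_k$ of pipes of lengths $\ell_k$ are chosen subject to $\sum_k\ell_kx_k^\sigma\le V$. They computed arterial trees on random ground structures for $\sigma=1/2$, $1$ and $2$. In a separate example they included a constant volume force.

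The present paper combines these two ingredients and lets the node spacing $h$ tend to zero. A force with non-zero curl, such as buoyancy in an unevenly heated fluid, does work on fluid that circulates around a loop. Loops therefore compete with the arterial tree for the available volume. For global optima without bounds on individual areas, and for the ground structures of Section 2, we find three regimes in dimensions $d=2$ and $3$:

1. If $d=2$ and $\sigma<2/3$, the tree and the best loop have the same order of magnitude at every $h$. When the curl passes a critical value, a single regular polygon of side $h$ takes a positive share of the generalized volume (Proposition 7).
2. If $d=2$ and $\sigma=2/3$, or $d=3$ and $\sigma\le1$, the tree dominates and recirculation disappears, however strong the force (Proposition 8).
3. In the remaining cases with $\sigma\le2$, the optimal values converge. The ground structure enters the limit through one constant (Proposition 9).

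Without volume forces, and for $\sigma<2$, optimal networks are known to have no loops [3,7]. Chang and Roper [5] proved this for the objective used here under general pressure boundary conditions. Fluctuating loads can produce loops, which may appear discontinuously [12], but that mechanism involves neither a force nor refinement.

Eliminating the areas leads to the cost of branched transport [20]. The exponent at which the cost of supplying a region becomes infinite is known [6,20], and Aldous [2] found orders of growth for related planar networks. To locate the threshold we need a limiting constant, which we obtain by the partition method of [4,21]. The competition between the area of a loop and a power of its length also occurs in the generalized Cheeger problem [16]. The closest result to our third regime is the homogenization theorem of Gladbach et al. [8]. It requires Lipschitz costs of linear growth, which here means $\sigma=2$. To our knowledge, the collapse in the first regime has not been described before.

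Section 2 defines the ground structure and the state problem, and Section 3 the optimization problem. Section 4 treats the best loop and the best tree separately. The main results are in Section 5 and are illustrated in Section 6. Section 7 lists open questions.

## 2. State problem

### 2.1. Ground structure

In [14] random nodes are proposed one at a time and rejected if they fall too close to an earlier node. We idealize this procedure by running it to saturation in all of $\mathbb R^d$, $d=2$ or $3$. Candidates arrive as a Poisson process in space and time. A candidate is accepted unless a previously accepted one lies at distance less than 1. The resulting set $\xi$ is well defined [15], and we use only the following properties.

* **(G1)** Distinct points of $\xi$ are at least 1 apart, and every point of $\mathbb R^d$ is within distance 1 of $\xi$.
* **(G2)** The law of $\xi$ is invariant under translations and rotations, and is ergodic under translations.
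* **(G3)** Given finitely many points with mutual distances greater than 1, and $\delta>0$, there is positive probability that $\xi$ has a point within $\delta$ of each.

For (G1) and (G2) see [9,15]. For (G3), take $\delta$ small. With positive probability, exactly one candidate arrives in each $\delta$-ball before time 1, and no other arrives by then within distance 2 of the given points. These candidates are all accepted.

We use the ergodic theorem in the following form [11]. If $Z(y)$ is a bounded measurable function of the translated set $\xi-y$, then almost surely

$$\int_UZ(y/h)\,dy\to|U|\,\mathbb EZ(0)\quad\text{as }h\to0,\text{ for all bounded measurable }U.\tag{1}$$

Let $\Omega$ be compact and convex with non-empty interior, and let $\Omega_h$ be its closed $h$-neighbourhood, $0<h\le1$. The *nodes* are the points of $h\xi\cap\Omega_h$. Two nodes are joined by a straight *pipe* if their distance is less than $\lambda h$, where $\lambda>2$ is fixed. The examples in [14] have $\lambda\approx2.2$ and $2.3$.

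All limits as $h\to0$ are meant almost surely. The letters $c$ and $K$ denote positive constants that are independent of small $h$ and may change from line to line.

By (G1), the number of pipes at a node is bounded. By (1), $h^d$ times the counting measure of the nodes converges weakly to $n_0$ times Lebesgue measure on $\Omega$, where $n_0$ is the density of $\xi$. Moreover,

$$\text{any two nodes }a,b\text{ are joined by a path of length at most }K|a-b|.\tag{2}$$

To see this for $a\ne b$, consider the segment between their projections on $\Omega$. At most $K|a-b|/h$ nodes lie within $h$ of it, and their closed $h$-balls cover it. Centres of intersecting balls are joined by pipes, so these nodes form a connected network containing $a$ and $b$.

### 2.2. Boundary conditions and objective

Fix $o\in\Omega$ and $Q>0$. The pressure is zero at a node $o_h$ nearest to $o$. Each of the other $n_h$ nodes has outflow $Q/n_h$. A vector $q$ of pipe flows is *admissible* if it satisfies Kirchhoff's law with these outflows.

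The volume force is a $C^1$ vector field $f$ on $\mathbb R^d$. We put

$$B=\max_\Omega|\operatorname{curl}f|,\qquad W(q)=\sum_kq_k\int_{\text{pipe }k}f\cdot dy.$$

With viscosity $\mu$, the objective function of [14, Eq. (A.7)] is

$$\varphi(x)=\min_q\Big\{\sum_{x_k>0}\frac{4\pi\mu\ell_kq_k^2}{x_k^2}-W(q)\Big\}.\tag{3}$$

The minimum is over admissible flows that vanish where $x_k=0$, and is $+\infty$ if there are none. The minimizer is the Hagen–Poiseuille flow of the design $x$.

### 2.3. Properties of flows

Throughout, $0<\sigma\le2$ and

$$\alpha=\frac{2\sigma}{2+\sigma},\qquad s=\frac1\alpha=\frac12+\frac1\sigma,\qquad M(q)=\sum_k\ell_k|q_k|^\alpha,\qquad\|q\|=M(q)^s.$$

Thus $\sigma<2/3$ means $s>2$. We call $M$ the *cost* of a flow. It is subadditive, and it is concave on any set of flows with prescribed signs.

A *loop* $C$ is an oriented simple closed path, identified with the unit flow around it. Its length is $L(C)$. A flow *recirculates* along $C$ if it is non-zero and directed as $C$ in every pipe of $C$.

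By the flow decomposition theorem [1], a flow with total inflow at most $Q$ can be written

$$q=u+z,\qquad z=\sum_it_iC_i,\quad t_i>0.\tag{4}$$

Here $u$ is a sum of path flows from inflow nodes to outflow nodes, so that $|u_k|\le Q$. Every term has the direction of $q$ in each pipe that it uses. In particular, $q$ recirculates along each $C_i$, and $M(u),M(z)\le M(q)$.

**Proposition 1.** *In any finite network of straight pipes in $\Omega_1$, the decomposition (4) satisfies*

$$\sum_k\ell_k|u_k|\le Q^{1-\alpha}M(u),\qquad\sum_it_iL(C_i)^s\le\|z\|.\tag{5}$$

*If $\sigma<2$, the second inequality is strict unless all $C_i$ coincide. Furthermore, every closed polygonal curve in $\Omega_1$ satisfies*

$$|W(C)|\le K\min\{L(C),L(C)^2\}.\tag{6}$$

**Proof.** The first inequality follows from $|u_k|\le Q$. Since $\|tC\|=tL(C)^s$, the second is Minkowski's inequality for non-negative vectors and exponent $\alpha\le1$. For $\alpha<1$, equality requires proportional vectors [10].

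The first bound in (6) holds because $f$ is bounded on $\Omega_1$. For the second, subtract from $f$ its value at a point of $C$. This leaves $W(C)$ unchanged, and the difference is at most $KL(C)$ on $C$. □

## 3. Optimization problem

We study

$$(\mathscr P)_h\quad\begin{cases}\min_x&\varphi(x),\\ \text{subject to}&\sum_k\ell_kx_k^\sigma\le V,\quad x\ge0.\end{cases}$$

This is the problem of [14] with the upper bound on areas removed. Its optimal value is denoted $\varphi_h$, and "optimal" always means globally optimal. The *share* of pipe $k$ is $v_k=\ell_kx_k^\sigma/V$. We first eliminate the areas in the usual way (cf. [5,7]).

**Proposition 2.** *Let $\kappa=4\pi\mu V^{-2/\sigma}$. Then $\varphi_h$ is the minimum over admissible flows of*

$$E(q)=\kappa\|q\|^2-W(q).$$

*Optimal designs exist. The flow of any optimal design minimizes $E$ and satisfies Murray's law*

$$x_k^\sigma=V|q_k|^\alpha/M(q).\tag{7}$$

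**Proof.** For $x$ and $q$ as in (3), Hölder's inequality gives

$$M(q)\le\Big(\sum_{x_k>0}\ell_kq_k^2/x_k^2\Big)^{\alpha/2}V^{1-\alpha/2}.$$

Since $q\ne0$, equality holds exactly when (7) does. The expression minimized in (3) is therefore at least $E(q)$, with equality exactly under (7). Finally, $E$ is continuous and coercive, so it has a minimizer. □

**Proposition 3.** *If an optimal flow recirculates along $C$, then*

$$W(C)=2\kappa\|q\|\sum_{k\in C}\ell_k^sv_k^{1-s}\ \ge\ 2\kappa\|q\|L(C)^s.\tag{8}$$

**Proof.** The function $t\mapsto E(q+tC)$ is differentiable at $0$, and its derivative there vanishes. Thus

$$W(C)=2\kappa M(q)^{2s-1}\sum_{k\in C}\ell_k|q_k|^{\alpha-1}.$$

Inserting $|q_k|^\alpha=v_kM(q)/\ell_k$ gives the equality. Jensen's inequality and $\sum_{k\in C}v_k\le1$ give $\sum_{k\in C}\ell_k(v_k/\ell_k)^{1-s}\ge L(C)^s$. □

## 4. Two auxiliary problems

The best loop and the best tree of the ground structure are measured by

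$$g_h=\max_C\frac{W(C)}{L(C)^s},\qquad\tau_h=\min_{q\text{ admissible}}\|q\|.$$

The optimal value without a force is $\kappa\tau_h^2$. Since loops can be reversed, (5) gives

$$|W(u)|\le KM(u),\qquad|W(z)|\le g_h\sum_it_iL(C_i)^s\le g_h\|z\|.\tag{9}$$

A flow attaining $\tau_h$ has $z=0$, so its work is at most $K\tau_h^\alpha$ in absolute value.

### 4.1. The best loop

For $s>2$ define

$$c_\sigma=\max_{n=3,4,\dots}\tfrac14n^{1-s}\cot(\pi/n).\tag{10}$$

We call loops $C_h$ *asymptotically regular* if every sequence $h\to0$ has a subsequence with two properties:

* $C_h$ shrinks to a point of $\Omega$ where $|\operatorname{curl}f|=B$.
* After translation and magnification by $1/h$, $C_h$ converges vertex by vertex to a planar regular convex $N$-gon of unit side, where $N$ attains the maximum in (10).

**Proposition 4.** *If $\sigma\ge2/3$, then $g_h$ is bounded. If $\sigma<2/3$, then $h^{s-2}g_h\to c_\sigma B$. If $\sigma<2/3$ and $B>0$, any loops with $W(C_h)/L(C_h)^s=(1+o(1))g_h$ are asymptotically regular.*

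**Proof.** For $1\le s\le2$ the claim follows from (6). Let $s>2$.

We need the classical isoperimetric inequality for polygons. A closed $n$-gon of length $L>0$, possibly self-intersecting, has vector area $a=\frac12\oint y\times dy$ satisfying

$$|a|\le\frac{\cot(\pi/n)}{4n}L^2,\tag{11}$$

with equality only for a planar regular convex $n$-gon.

We recall the argument. In the plane, take a maximizer of the signed area divided by $L^2$. If the two neighbours of a vertex are distinct, sliding the vertex parallel to the line through them preserves the area. This can shorten the polygon unless the two adjacent sides are equal or the vertex lies between its neighbours. The last case is impossible: after sliding the vertex to the midpoint, a normal displacement gains area to first order and length only to second order. So the maximizer is equilateral.

Write its vertices as complex numbers $\sum_j\zeta_je^{2\pi ijk/n}$, and put $w_j=4n|\zeta_j|^2\sin^2(\pi j/n)$. Then

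$$\frac{L^2}n=\sum_{j=1}^{n-1}w_j,\qquad a=\frac14\sum_{j=1}^{n-1}w_j\cot\frac{\pi j}n.$$

This proves (11) and its equality case in the plane. In space, project on the plane normal to $a$.

Now fix a large $R$. By (6), loops with $L\ge Rh$ have $W/L^s\le KR^{2-s}h^{2-s}$. For a loop with $L<Rh$, $n$ pipes and a node $y_0$, Taylor's formula gives $W=\operatorname{curl}f(y_0)\cdot a+o(L^2)$, uniformly. By (11) and $L\ge nh$,

$$\frac W{L^s}\le\Big(|\operatorname{curl}f(y_0)|\frac{\cot(\pi/n)}{4n}+o(1)\Big)L^{2-s}\le(c_\sigma B+o(1))h^{2-s}.\tag{12}$$

Letting $R\to\infty$ gives $\limsup h^{s-2}g_h\le c_\sigma B$.

For the converse, let $B>0$. Take a small ball in $\Omega$ on which $\operatorname{curl}f$ is nearly constant and has modulus close to $B$. Take a regular $N$-gon with side slightly greater than 1, placed normal to the curl if $d=3$. By (G3) and (1), for all small $h$ the ball contains nodes that form $h$ times a translate of this polygon, to any prescribed relative accuracy. Consecutive nodes are joined by pipes. Countably many balls, polygons and accuracies suffice, so $\liminf h^{s-2}g_h\ge c_\sigma B$.

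Finally, nearly maximizing loops have $L\le Kh$. Along a subsequence their positions and magnified shapes converge. Equality must hold in the limit at each step of (11) and (12), which is asymptotic regularity. □

### 4.2. The best tree

We use the dyadic construction of [20]. Divide a cube of side $r$ into dyadic cells of generations $0,\dots,j$. Choose a representative node in each cell that contains nodes. Suppose that non-negative outflows of total $m$ are prescribed at the representatives of generation $j$. Let each representative supply those of its subcells along paths given by (2). By concavity, the resulting flow has

$$M\le Krm^\alpha\sum_{i=0}^j2^{i(d-1-d\alpha)}.\tag{13}$$

For large $j$ every node of the cube is a representative. Hence, if $\alpha>1-1/d$, any outflows of total $m$ in the cube can be supplied from any one of its nodes at cost at most $Krm^\alpha$.

The next proposition is the discrete form of the threshold in [6,20].

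**Proposition 5.** *One has $\tau_h\ge c$ and $\tau_h\ge ch^{d-(d-1)s}$. If $\alpha>1-1/d$, then $\tau_h$ is bounded. Otherwise $\tau_h\to\infty$.*

**Proof.** A fixed fraction of the outflow occurs at distance at least $c$ from $o_h$, so (5) gives $\tau_h\ge c$. Each outflow node meets a pipe carrying at least $ch^d$. Thus $M\ge ch^{-d}\,h\,h^{d\alpha}$, which is the second bound. It gives divergence for $\alpha<1-1/d$, while (13) gives boundedness for $\alpha>1-1/d$.

Let $\alpha=1-1/d$, and suppose that $\tau_h$ is bounded along a sequence. A concave function that is bounded below on a polyhedron containing no line attains its minimum at a vertex [17, Corollary 32.3.4]. Applying this to admissible flows with given signs shows that $\tau_h$ is attained by a flow $u$ on a tree.

The node $o_h$ and the pipes with $|u_k|>t$ form a connected set of length at most $Kt^{-\alpha}$. For $r\ge h$, at most $Kh^{-d}(t^{-\alpha}r^{d-1}+r^d)$ nodes lie within distance $r$ of this set. Take $r=ct^{1/d}$ with $c$ small, and $(h/c)^d\le t\le Q$. At least half of the outflow must then travel a distance $r$ outside the set, so

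$$\sum_{|u_k|\le t}\ell_k|u_k|\ge\tfrac12Qct^{1/d}.$$

Multiplying by $t^{-1-1/d}$ and integrating gives $d\,M(u)\ge c\log(1/h)-K$, a contradiction. □

**Proposition 6.** *Let $d=2$ and $\sigma<2/3$. There is a constant $b\in(0,\infty)$, depending only on $\sigma$ and $\lambda$, such that*

$$h^{s-2}\tau_h\to b\,Q\,|\Omega|^{s-1}.$$

**Proof.** Magnify by $R=1/h$ and make all outflows equal to 1. If $T$ is the least cost in these units, then $\tau_h=h^sT^sQ/n_h$.

Let $P$ be a half-open square of large integer side $r$. Call a point of $\xi\cap P$ *inner* if its distance to $\partial P$ is at least $\lambda$, and *outer* otherwise. Let $Y(P)$ be the least cost of a flow on pipes within $P$ that gives unit outflow at every inner point, with no condition at outer points. All neighbours of inner points lie in $P$, so each inner point is connected within $P$ to an outer one. Hence $Y(P)\le K_r$, where the subscript indicates dependence on $r$.

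Tile the plane by such squares. Restricting an optimal flow shows that $T$ is at least the sum of $Y(P)$ over the tiles in $R\Omega$ that do not contain the pressure node.

For an upper bound, take a minimizer for $Y(P)$ in each tile contained in $R\Omega$. Discard from its decomposition all loops and all paths ending at outer points. The flow now draws non-negative supplies, of total at most $Kr^2$, from the outer points.

There are at most $Kr$ outer points. Order them by their nearest points on $\partial P$ and join consecutive ones using (2). This gives a walk of length at most $Kr$. Along it, the first outer point can deliver all these supplies, and the outflows of the outer points, at cost at most $Kr^{1+2\alpha}$. Take this point as the representative of the tile.

At most $KR/r$ other tiles contain nodes. Each can be supplied from one of its nodes at cost at most $K_r$. Finally, supply all representatives from the pressure node by (13), using a square of side $2^jr\le KR$. Since $\alpha<1/2$, this costs at most $KR^{1+2\alpha}(R/r)^{1-2\alpha}$. Altogether,

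$$\Big|T-\sum_{P\subset R\Omega}Y(P)\Big|\le KR^2r^{2\alpha-1}+K_rR.$$

Average this over all translates of the tiling. The sum becomes $r^{-2}\int_{R\Omega}Y(y+[0,r)^2)\,dy$, up to an error $K_rR$. By (1), the upper and lower limits of $T/(R^2|\Omega|)$ are both within $Kr^{2\alpha-1}$ of $r^{-2}\mathbb EY([0,r)^2)$.

Letting $r\to\infty$ shows that these limits have a common finite value $T_0$, which depends only on $\sigma$ and $\lambda$. The claim follows with $b=T_0^s/n_0$, and $b>0$ by Proposition 5. □

## 5. Refinement of the ground structure

### 5.1. Collapse onto a polygon

Let $d=2$ and $\sigma<2/3$. The same power of $h$ occurs in Propositions 4 and 6, and so

$$\frac{g_h}{2\kappa\tau_h}\to\Lambda:=\frac{c_\sigma BV^{2/\sigma}}{8\pi\mu bQ|\Omega|^{s-1}}.\tag{14}$$

By strict convexity, the equation $(1-\theta)^{2s}=1-2\theta$ has exactly one root $\theta_c$ in $(0,1)$. Put

$$\Lambda_c=\theta_c^{1-s}(1-\theta_c)^{-s},\qquad G(m)=(1+m)^{2s}-2\Lambda m^s.$$

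**Proposition 7.** *Let $d=2$ and $0<\sigma<2/3$. Almost surely, $\varphi_h/(\kappa\tau_h^2)\to\min_{m\ge0}G(m)$, and the following holds for every choice of optimal designs.*

1. *If $\Lambda<\Lambda_c$, there is no recirculation for small $h$, and the areas tend uniformly to zero.*
2. *If $\Lambda>\Lambda_c$, then for small $h$ the flow recirculates along exactly one loop. This loop is asymptotically regular. Its share of the generalized volume tends to the larger root $\theta\in(\theta_c,1)$ of*
$$\Lambda\,\theta^{s-1}(1-\theta)^s=1.\tag{15}$$
*Each of its $N$ pipes has $x_k^\sigma=(1+o(1))\,\theta V/(Nh)$, and all other areas tend uniformly to zero.*

**Proof.** We write $g$ and $\tau$ for $g_h$ and $\tau_h$. Recall that $\tau$ is of order $h^{2-s}$ and tends to infinity.

*Step 1: an upper bound.* Let $u^*$ attain $\tau$ and let $C^*$ attain $g$. Given $m\ge0$, choose $t$ with $tL(C^*)^s=\tau m^s$. Then

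$$M(u^*+tC^*)\le\tau^\alpha(1+m),\qquad W(u^*+tC^*)=g\tau m^s+O(\tau^\alpha).$$

Hence

$$\limsup\varphi_h/(\kappa\tau^2)\le\min G.\tag{16}$$

Together with (9), this shows that an optimal flow $q$ has $\tau\le\|q\|\le K\tau$.

*Step 2: recirculation involves few pipes.* Let $A$ be the set of pipes that belong to some loop along which $q$ recirculates. For such a loop, (6) and (8) give $2\kappa\tau L^s\le KL^2$. Since $s>2$, it follows that $L\le Kh$. Keeping only one term of the sum in (8) now gives $2\kappa\tau h^sv_k^{1-s}\le Kh^2$. Thus

$$v_k\ge c\quad\text{for all }k\in A.\tag{17}$$

The shares add up to 1, so the number of pipes in $A$ is bounded.

*Step 3: a lower bound.* Decompose $q=u+z$ as in (4), and put $m_h=M(z)/\tau^\alpha$, which is bounded. Outside $A$ we have $q=u$. On $A$ we have $|q_k|\ge|z_k|$, and the cost of $u$ there is $O(h)$. Since $u$ is admissible,

$$M(q)\ge M(u)+M(z)-O(h)\ge\tau^\alpha(1+m_h)-O(h).$$

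Using (14) and $W(u)=O(\tau^\alpha)$, we may write

$$\frac{\varphi_h}{\kappa\tau^2}=G(m_h)+\Big[\Big(\frac{M(q)}{\tau^\alpha}\Big)^{2s}-(1+m_h)^{2s}\Big]+\Big[\frac{g\|z\|-W(z)}{\kappa\tau^2}\Big]+o(1).$$

The first bracket is at least $-o(1)$, and the second is non-negative by (9). Comparison with (16) shows that both tend to zero and that $G(m_h)\to\min G$. This proves convergence of the values. The cost of $q$ on $A$ is $M(z)+O(h)$, so we also obtain

$$\sum_{k\in A}v_k=\frac{m_h}{1+m_h}+o(1),\qquad g\|z\|-W(z)=o(\tau^2).\tag{18}$$

*Step 4: the minimizers of $G$.* Put $\theta=m/(1+m)$. Then $G'(m)$ has the sign of $1-\Lambda\theta^{s-1}(1-\theta)^s$. At a stationary point, $G=(1-2\theta)/(1-\theta)^{2s}$.

For $m>0$, the difference $G(m)-G(0)$ has the sign of $H(m)-\Lambda$, where

$$H(m)=\frac{(1+m)^{2s}-1}{2m^s}.$$

The function $H$ tends to infinity at $0$ and at $\infty$. When $\Lambda=\min H$, a minimizer of $H$ is a stationary point of $G$ with $G=1$. It therefore has $\theta=\theta_c$, and $\min H=\Lambda_c$.

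Consequently, $0$ is the only minimizer of $G$ when $\Lambda<\Lambda_c$, and is not a minimizer when $\Lambda>\Lambda_c$. The function $\theta^{s-1}(1-\theta)^s$ increases from zero and then decreases to zero. A positive minimizer thus corresponds to the larger root of (15), and this root increases with $\Lambda$.

If $\Lambda<\Lambda_c$, then $m_h\to0$, and (17) and (18) force $A$ to be empty for small $h$. In all cases, pipes outside $A$ have $|q_k|\le Q$, so (7) gives $x_k^\sigma\le VQ^\alpha/\tau^\alpha\to0$. This proves item 1.

*Step 5: identification of the loop.* Let $\Lambda>\Lambda_c$. Then $m_h$ has a positive limit, and the share of $A$ tends to $\theta$.

Pass to a subsequence along which $A$, directed by $q$, is one fixed abstract graph. Let $i$ range over all its directed loops, allowing $t_i=0$. By (5) we may also assume that

$$\ell_k/h\to\hat\ell_k\ge1,\qquad t_ih^s/\tau\to\hat t_i.$$

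By (7) and (17), $|q_k|=(v_k/\ell_k)^s\|q\|\ge c\tau h^{-s}$ on $A$, whereas $|u_k|\le Q$. Hence $\hat z=\sum_i\hat t_iC_i$ is non-zero in every pipe of $A$.

Since $g/\tau$ has a positive limit, (9) and (18) give $\sum_i\hat t_i\hat L(C_i)^s=\|\hat z\|$, both sides being computed with the lengths $\hat\ell_k$. By the equality case of Proposition 1, only one $\hat t_i$ is positive. So $A$ is a single loop $C$. Every sequence has such a subsequence, and the conclusion therefore holds for all small $h$.

Now $z=tC$, and (18) gives $W(C)/L(C)^s=(1+o(1))g$. Proposition 4 shows that $C$ is asymptotically regular. Its pipes have lengths $(1+o(1))h$ and flows $t+O(1)$ with $t\to\infty$. Each thus has share $\theta/N+o(1)$. □

**Remark 1.** Replacing $V$ by $tV$ and $f$ by $t^{-2/\sigma}f$ multiplies $E$ by a constant and leaves the optimal flows unchanged. By letting $t$ depend on $h$, all pipes can be kept as slender as desired. The collapse is thus not caused by using Hagen–Poiseuille's equation for short, wide pipes.

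### 5.2. Dominance of the tree

**Proposition 8.** *Let $d=2$ and $\sigma=2/3$, or $d=3$ and $0<\sigma\le1$. Almost surely, optimal flows do not recirculate for small $h$, optimal areas tend uniformly to zero, and $\varphi_h/(\kappa\tau_h^2)\to1$.*

**Proof.** In these cases $\alpha\le1-1/d$, so $\tau_h\to\infty$. If $\sigma\ge2/3$, then $g_h$ is bounded. If $d=3$ and $\sigma<2/3$, then $g_h\le Kh^{2-s}$ and $\tau_h\ge ch^{3-2s}$. In either case $g_h/\tau_h\to0$.

By (8), recirculation requires $g_h\ge2\kappa\tau_h$, so it does not occur for small $h$. Then $|q_k|\le Q$, and (7) gives the claim about areas. Finally, $E(q)=\kappa\|q\|^2+O(\|q\|^\alpha)$ both for an optimal flow and for a flow attaining $\tau_h$. This gives the limit of the values. □

**Remark 2.** In space it is the distributed outflow that prevents collapse. If $Q=0$, $\sigma<2/3$ and $B>0$, then (9) and Proposition 1 show that $E$ is minimized only by flow around a single loop attaining $g_h$. By Proposition 4 the regular polygon then appears for $d=3$ as well.

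### 5.3. Convergence

A *free network* consists of finitely many straight pipes with nodes anywhere in $\Omega$, together with a flow. The flow has inflow $Q$ at $o$ and non-negative outflows, which form a measure $\nu$ of mass $Q$. Pipes may cross or overlap.

Let $\nu_0$ be the uniform measure of mass $Q$ on $\Omega$, and define

$$\Phi(V)=\inf\liminf_{i\to\infty}\big(4\pi\mu V^{-2/\sigma}\|q^i\|^2-W(q^i)\big).$$

The infimum is over sequences of free networks whose outflow measures converge weakly to $\nu_0$. This definition involves no ground structure.

**Proposition 9.** *Let $d=2$ and $2/3<\sigma\le2$, or $d=3$ and $1<\sigma\le2$. There is a constant $\rho\ge1$, depending only on $d$ and $\lambda$, such that almost surely*

$$\varphi_h\to\Phi\big(\rho^{-1-\sigma/2}V\big)\in\mathbb R.$$

*Moreover, as $h\to0$, the optimal areas stay bounded and the lengths of recirculating loops stay bounded away from zero.*

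**Proof.** See Appendix A. □

The constant $\rho$ is the large-scale ratio of distance along pipes to Euclidean distance.

**Remark 3.** In Propositions 7(1), 8 and 9, any sufficiently large fixed upper bound on the areas is inactive for small $h$. In Proposition 7(2), the optimal designs violate every fixed bound as $h\to0$.

## 6. Examples

### 6.1. The number of sides

The logarithm of $n^{1-s}\cot(\pi/n)$, as a function of $\log n$, has derivative $1-s+(2\pi/n)/\sin(2\pi/n)$. This decreases strictly to $2-s$. It follows that the maximizer in (10) changes from $n$ to $n+1$ at $\sigma=\sigma_n$, where

$$\frac1{\sigma_n}=\frac12+\frac{\log\cot\frac\pi{n+1}-\log\cot\frac\pi n}{\log(n+1)-\log n}.$$

These values increase to $2/3$, and the maximizer is unique at all other $\sigma<2/3$. Every regular polygon therefore occurs. With endpoints rounded, the first cases are:

| Range of $\sigma$ | Polygon |
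|---|---|
| 0 to 0.415 | triangle |
| 0.415 to 0.518 | square |
| 0.518 to 0.568 | pentagon |
| 0.568 to 0.596 | hexagon |

In terms of the bifurcation exponent $\gamma=2+\sigma$, the critical value is $8/3$. The value $\gamma=2.55$ of [18], quoted in [14], lies below it and gives a pentagon. Murray's value $\gamma=3$ lies above it.

### 6.2. The case $\sigma=1/2$

This exponent is used in Fig. 14 of [14]. Here $s=5/2$, $N=4$ and $c_\sigma=1/32$, which gives $\theta_c\approx0.481$ and $\Lambda_c\approx15.45$.

Just above the threshold, four pipes of vanishing length hold about 48% of the generalized volume. Dissipation is distributed in proportion to the shares. By Step 3 of the proof of Proposition 7, the dissipation in the rest of the network is therefore asymptotically $(1-\theta)^{-2/\sigma}$ times its value without a force. This factor jumps from 1 to about 13.8 at the threshold.

A constant force has $B=0$ and never causes collapse.

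## 7. Further work

Several questions remain. (i) The constants $b$ and $\rho$ are defined by limits and have not been computed. (ii) At $\Lambda=\Lambda_c$ we determine the asymptotic optimal value, but not whether the polygon is present. (iii) Our results concern global optima, and it is not clear whether a local algorithm started from uniform areas would find the polygon. (iv) An active upper bound on the areas may split the polygon into many loops. (v) For discontinuous forces the quadratic bound in (6) can fail, and collapse might then occur for the ordinary volume constraint $\sigma=1$.

## Appendix A. Proof of Proposition 9

Throughout this appendix $\alpha>1-1/d$. Hence $1\le s<2$ and $\beta:=1-d+d\alpha>0$.

### A.1. Preliminaries

#### A.1.1. Distances

The following is a standard argument from first passage percolation. Join all pairs of points of $\xi$ at distance less than $\lambda$. Let $D(y,y')$ be the length of a shortest path between the points of $\xi$ nearest to $y$ and $y'$, with ties broken lexicographically. Then $D$ satisfies the triangle inequality and, as in (2),

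$$|y-y'|-2\le D(y,y')\le K(|y-y'|+1).\tag{A.1}$$

By the subadditive ergodic theorem [13], $D(0,te)/t$ converges almost surely as $t\to\infty$, for each unit vector $e$. By (A.1) the limit is unchanged when $\xi$ is translated. By (G2) it is therefore a constant $\rho\ge1$, independent of $e$. Using (A.1) again, the convergence is uniform in $e$.

Given $\varepsilon>0$, call $y$ *good* if

$$\big|D(y,y')-\rho|y-y'|\big|\le\varepsilon|y-y'|+K_\varepsilon\quad\text{for all }y'.$$

For large $K_\varepsilon$ the origin is good with positive probability. By (1), any fixed ball then contains $h$ times a good point for all small $h$. Covering $\Omega_1$ by finitely many small balls and using (A.1), we conclude that

$$\varepsilon_h:=\sup_{y,y'\in\Omega_1}\big|hD(y/h,y'/h)-\rho|y-y'|\big|\to0.\tag{A.2}$$

Put

$$J(q)=\kappa(\rho M(q))^{2s}-W(q).$$

This is the expression that defines $\Phi^*:=\Phi(\rho^{-1-\sigma/2}V)$.

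#### A.1.2. A priori bounds

By (5) and (6), every flow with total inflow at most $Q$, on a ground structure or a free network, satisfies

$$|W(q)|\le K\big(M(q)+M(q)^s\big).\tag{A.3}$$

Thus $E$ and $J$ are bounded below, and an upper bound on either gives a bound on $M$. By Proposition 5, $\varphi_h$ and the costs of optimal flows are bounded.

If an optimal flow recirculates along $C$, then (6), (8) and $\tau_h\ge c$ give $L(C)^{2-s}\ge c$. Hence $L(C)\ge c$, and (5) gives $\sum_it_i\le K$. The pipe flows are therefore bounded, and so are the areas by (7). It remains to prove that $\varphi_h\to\Phi^*$.

#### A.1.3. Moving outflows

Tile space by cubes $P$ of side $r\le1$. Consider outflows of total $Q$ at the nodes, with mass $m_P$ in $P$. By (13), they can be moved to one chosen node in each cube by adding a flow of cost at most

$$Kr\sum_Pm_P^\alpha\le Kr^\beta.\tag{A.4}$$

If a second outflow measure has masses $m_P'$, the differences can be routed through $o_h$. One measure can thus be changed into the other at cost at most $Kr^\beta+K\sum_P|m_P-m_P'|^\alpha$.

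Consequently, for each $\varepsilon\in(0,1)$ there is a weakly open neighbourhood of $\nu_0$ in which any two such measures can be interchanged at cost less than $\varepsilon$, uniformly in $h$. For a flow of bounded cost, subadditivity and (A.3) show that this correction increases $E$ by at most $K\varepsilon$.

### A.2. The upper bound

We first approximate a segment $[a,b]\subset\Omega$ by a walk between the nodes nearest to $a$ and $b$. Choose interior points $a'$ and $b'$ within $\delta$ of $a$ and $b$, and divide $[a',b']$ into $n$ equal pieces. Join the points of $h\xi$ nearest to consecutive division points by shortest paths.

By (A.2), these paths stay in $\Omega$ when $n$ is large and $h$ is small, and their total length tends to $\rho|a'-b'|$. By (6), the work on each path differs from the work on its piece by at most $K/n^2+o(1)$. Attach the two ends using (2). Letting $\delta\to0$ and $n\to\infty$ sufficiently slowly, we obtain walks whose lengths tend to $\rho|a-b|$ and whose work tends to that of $[a,b]$.

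Now take free networks $q^i$ with outflow measures $\nu^i\to\nu_0$ and with $J(q^i)$ converging to a finite limit. Their costs are bounded. For fixed $i$, replace each pipe by its walk. The resulting flow on the ground structure has inflow at $o_h$, an outflow measure tending to $\nu^i$, and $E\le J(q^i)+o(1)$.

For large $i$ and small $h$, Section A.1.3 makes this flow admissible with an arbitrarily small increase of $E$. Hence $\limsup\varphi_h\le\Phi^*$.

### A.3. The lower bound

Fix $r,\delta\in(0,1)$ and start from an optimal flow. We convert it into a free network in four steps. Constants without subscripts are independent of $r$ and $\delta$.

First, collect the outflows at one node in each cube of side $r$. By (A.4), this increases $E$ by at most $Kr^\beta$. There are now at most $Kr^{-d}$ *terminals*, meaning nodes with inflow or outflow.

Secondly, consider all flows that have the same inflow, outflows and work as the present one, vanish where it vanishes, and nowhere have the opposite sign. They form a polyhedron containing no line, on which $M$ is concave and non-negative. Replace the flow by a vertex that minimizes $M$ [17]. This does not increase $E$. The support of a vertex cannot contain two independent cycles, since some non-trivial combination of them has zero work and could be both added and subtracted in a small amount. The decomposition (4) thus reads $u+tC$, where the second term may be absent, and $tL(C)^s\le K$.

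Thirdly, if $L(C)\le\delta$, delete $tC$. This does not increase $M$, and it changes $W$ by at most $KtL(C)^2\le K\delta^{2-s}$. If $L(C)>\delta$, then $t\le K\delta^{-s}$ and $tL(C)\le K\delta^{1-s}$. In either case the resulting flow satisfies

$$\max_k|q_k|\le K\delta^{-s},\qquad\sum_k\ell_k|q_k|\le K\delta^{1-s}.\tag{A.5}$$

Fourthly, we straighten the flow. Its support has at most one cycle, and all its leaves are terminals. The sum of $(\text{degree}-2)$ over branch nodes is therefore at most the number of terminals. Cutting at terminals and branch nodes, and at one node of the cycle if there is one, gives at most $Kr^{-d}$ chains. Each carries a constant flow.

For $\lambda h<\delta$, cut each chain at nodes into pieces of length between $\delta$ and $2\delta$, with at most one shorter piece. If $q_p$ is the flow in piece $p$, then (A.5) and the bound on $M$ give

$$\sum_p\big(|q_p|+|q_p|^\alpha\big)\le K_{r,\delta}.\tag{A.6}$$

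Replace each piece by its chord. By (A.2), $\rho$ times the length of the chord exceeds the length of the piece by at most $\varepsilon_h$. So $\rho$ times the new cost exceeds the old cost by at most $K_{r,\delta}\varepsilon_h$. By (6) and (A.5), the work changes by at most

$$K\delta\sum_k\ell_k|q_k|\le K\delta^{2-s}.$$

Now move $o_h$ to $o$, and every other node to its nearest point of $\Omega$. These displacements are at most $h$, so by (A.6) the cost and the work change by at most $K_{r,\delta}h$.

We have obtained a free network with

$$J\le\varphi_h+Kr^\beta+K\delta^{2-s}+o(1)\qquad(h\to0).$$

Its outflow measure arises from the prescribed one by moving mass a distance at most $Kr+h$. Let $h\to0$ along a sequence realizing $\liminf\varphi_h$, and let $r,\delta\to0$ sufficiently slowly. The outflow measures converge to $\nu_0$, and so $\Phi^*\le\liminf\varphi_h$. Together with Section A.2 and the boundedness of $\varphi_h$, this proves Proposition 9. □
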